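\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Online Decision Making with Lagged Responses and Limited Storage:
A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online decision making scales to large data streams because each record can be
discarded once it has been used. This breaks down when responses arrive late,
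since a record must then be kept until its response comes. Dropping the slow
records causes bias whenever the lag is related to the reward. We determine the
trade-off between storage and accuracy for every lag distribution. With $p$
parameters and room for $M$ pending records, the minimax error after $t$ steps
is the average, over the lag $D$, of $\min\{1,\sqrt{p(1+D/M)/t}\}$, where lags
of $t$ or more contribute one. This holds up to constant factors in the error
and in $t$. The minimax regret under a margin condition is of the order of the
sum of the squared errors. Hence the storage needed to match the lag-free error
is $(\E\sqrt D)^2$ records, whereas keeping all pending records takes $\E D$.
The bounds are attained by stochastic gradient descent with a replacement rule
that knows nothing about the lags. The lower bound for estimation holds for
every streaming algorithm with $Mp$ bits of memory. Finally, root-$t$
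inference for the parameter and the optimal value is possible with finitely
many pending records if and only if $\E\sqrt D<\infty$, and then one record is
enough.
\end{abstract}

\section{Introduction}\label{sec:intro}

A service provider who personalizes decisions seldom sees their results at
once. A purchase may follow an advertisement by weeks, and a clinical outcome
may follow a treatment by years. The waiting time is usually informative:
patients who report late differ from those who report early. Meanwhile new
users keep arriving, and every unanswered case takes up storage or follow-up
capacity. We ask how many of these cases must be kept, which ones, and what is
lost by keeping fewer.

Our starting point is the work of \citet{chen2021}. They showed that
stochastic gradient descent (SGD) can make decisions in a contextual bandit and
give confidence intervals for the model parameter and the optimal value, with
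storage that does not grow over time. Later work allows other gradient weights
\citep{chang2022} and dependent data \citep{shen2026}. The theory of
\citet{chen2021} requires each response to arrive before the next decision. For
lagged responses they sketched an algorithm that processes cases in their
original order, and they left open how the rate of convergence depends on the
lag mechanism. That algorithm stores every case from the oldest unanswered one
onward. If the lags are independent with $P(D>d)=(1+d)^{-\nu}$ and $\nu<1$, the
first $n$ responses have all arrived by step $t$ with probability at most
$\{1-(1+t)^{-\nu}\}^n$. It then uses $O_p(t^\nu)$ responses and stores almost
the whole stream.

Two lines of research treat parts of this problem. The first allows unlimited
storage. It gives regret bounds for heavy-tailed or reward-dependent lags
\citep{gael2020,lancewicki2021,schlisselberg2026,han2026} and inference for
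multi-armed bandits with lags \citep{shi2023}. The second, which is the closest
to ours, limits the number of pending cases that can be tracked. This model is
due to \citet{ryabchenko2025}, who studied adversarial losses and used random
retention with inverse probability weights. Their retention probabilities decay
like the inverse of the age of a case, and their regret bounds are in terms of
the total lag. The model has since been studied for convex losses
\citep{ryabchenko2026,xiang2026} and for expert advice with one slot and
duration signals \citep{oneslot}. To our knowledge, the best accuracy
attainable for a given lag distribution and a given storage has not been
determined, and confidence intervals are not available under these constraints.

Our answer is expressed by one function. For $p$ parameters, $M$ storage slots
and a lag $d\in\{0,1,\dots,\infty\}$, define
\begin{equation}\label{eq:rho}
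\rho(t;d)=
\begin{cases}
\min\big\{1,\sqrt{p(1+d/M)/t}\,\big\}, & d<t,\\
1, & d\ge t,
\end{cases}
\qquad
\rho(t)=\E\,\rho(t;\bar D),
\end{equation}
where $\bar D$ follows the lag distribution $F$. There are three contributions.
1) We show that $\rho(t)$ is the minimax estimation error and
$\sum_{t\le T}\rho(t)^2$ is the minimax regret, for all $t,T,p,M$ and $F$, with
no logarithmic gaps. In particular, the error under random informative lags is
the \emph{average} of the errors under constant lags. One algorithm attains
these bounds without knowing $F$.
2) We show that compressing or mixing records cannot do better: the lower bound
for estimation applies to every streaming algorithm with $Mp$ bits of memory.
3) We give online confidence intervals for the parameter and the optimal value
whenever $\E\sqrt{\bar D}<\infty$, even if the mean lag is infinite and $M=1$.
This moment condition is necessary.

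Several ingredients are classical. Following up a random subset of
nonrespondents goes back to \citet{hansen1946}, and sampling in inverse
proportion to the square root of a known cost is optimal allocation
\citep{cochran1977}. Random truncation with inverse probability weights is used
in simulation by \citet{mcleish2011} and \citet{rhee2015}. The lower bounds use
the van Trees argument \citep{gill1995}, which \citet{goldenshluger2013} applied
to regret and \citet{barnes2020} to communication constraints. We also use a
vector version of the correlation shift of \citet{hadar2019}.

Section~\ref{sec:algo} describes the setting and the algorithm.
Sections~\ref{sec:para} and~\ref{sec:value} treat the parameter and the optimal
value. Section~\ref{sec:opt} gives the matching lower bounds and the regret, and
Section~\ref{sec:discuss} lists what remains open. All proofs are in the
Appendix.

\section{The Proposed Algorithm}\label{sec:algo}

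\subsection{Online decision making with lagged responses}

User $t$ has a feature $X_t$ and, for each action $a\in\{0,1\}$, a potential
reward $Y_t(a)$ and a potential lag $D_t(a)\in\{0,1,\dots,\infty\}$. Users are
independent and identically distributed. Within a user, the lag may depend on
the feature, the action and the reward. At step $t$ we observe $X_t$ and choose
$A_t$. The response $Y_t=Y_t(A_t)$ arrives at the end of step $t+D_t$, where
$D_t=D_t(A_t)$ is not known in advance. Write $O_t=(X_t,A_t,Y_t)$.

The mean reward follows a parametric model
$\E\{Y(a)\mid X\}=\mu(a,X;\beta^*)$, where $\beta^*$ lies in a known compact
convex set $\B\subset\R^p$. Here $p$ counts the parameters of both actions. No
model is assumed for the lag. Define the contrast, the greedy rule and the
value by
\[
\delta(x;\beta)=\mu(1,x;\beta)-\mu(0,x;\beta),\quad
\pi_\beta(x)=I\{\delta(x;\beta)>0\},\quad
V(\pi)=\E\,\mu(\pi(X),X;\beta^*).
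\]
The optimal value is $V^*=V(\pi_{\beta^*})$. The $\varepsilon$-greedy policy at
$\beta$ draws an independent $C\sim\mathrm{Bernoulli}(1-\varepsilon/2)$. It
takes the action $\pi_\beta(X)$ if $C=1$ and the other action if $C=0$. We fix
$\varepsilon\in[0,1]$ and write $P_\beta$ and $\E_\beta$ for the law of one
case under this policy.

We consider two kinds of storage limit. In both, the learner may be randomized
and may use unlimited computation.
\begin{itemize}
\item An \emph{$M$-slot learner} holds at most $M$ cases in any step. It sees
$Y_s$ only if it has held case $s$ in all the steps $s,\dots,s+D_s$. Its memory
is otherwise unrestricted.
\item A \emph{$B$-bit learner} sees every feature, and it sees every pair
$(s,Y_s)$ on arrival. From one step to the next it carries only a state in
$\{0,1\}^B$, updated by an arbitrary time-dependent rule. Its estimate is a
function of the state.
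\end{itemize}

\subsection{SGD with square-root retention}

We use the $M$ slots in rotation, so that the case of step $t$ is offered slot
$t\bmod M$. If the slot is empty, the case is admitted. Otherwise the occupant
has age $lM$ for some integer $l\ge1$, and we apply the following rule.
\begin{quote}
Keep the occupant with probability $\sqrt{l/(l+1)}$. Otherwise replace it by
the new case.
\end{quote}
A case with lag $D$ needs $L=1+\lfloor D/M\rfloor$ turns of its slot. It
survives until its response with probability
$\prod_{l<L}\sqrt{l/(l+1)}=L^{-1/2}$. Since $L$ is known when the response
arrives, the weight $\sqrt L$ removes the selection bias, however the lag
depends on the reward.

To see why the square root is the right choice, suppose a case is still kept in
its $l$th turn with probability $q(l)$. Weighting multiplies the variance of a
case by about $\E\{1/q(L)\}$, and a case takes up $\E\sum_{l\le L}q(l)$ turns.
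As $q$ is nonincreasing, the Cauchy--Schwarz inequality shows that the product
of these two factors is at least $(\E\sqrt L)^2$. The choice $q(l)=l^{-1/2}$
makes it at most $2(\E\sqrt L)^2$ for all lag distributions at once.

Let $\ell(\beta;O)$ be a loss function, with curvature bounds
$\lambda\le\Lambda$ given in Assumption~\ref{as:loss} below. Gradients are
accumulated over epochs of growing length, as in \citet{byrd2012}. Epoch $k$
has $n_k$ steps, and its cases expire at age $\tau_k$, where
\[
n_k=\lceil\gamma^k\rceil,\qquad \gamma=1+\frac{\lambda}{2\Lambda},\qquad
\tau_k=\big\lfloor\min\{n_k/8,\;Mn_k/p\}\big\rfloor .
\]
Every case of epoch $k$ is therefore settled by the end of epoch $k+1$.
Algorithm~\ref{alg:1} gives the procedure, where $\Pi_\B$ is the Euclidean
projection onto $\B$. We write $\hat\beta_{(t)}$ and $\tau_{(t)}$ for the
iterate and the expiry age of the epoch that contains step $t$. Besides the $M$
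slots, the algorithm stores $O(p)$ numbers.

\begin{algorithm}[!htbp]
\DontPrintSemicolon
\caption{Online decision making with square-root retention}\label{alg:1}
\KwIn{$M$, $\varepsilon$, $\lambda$, $\Lambda$,
$\hat\beta_1=\hat\beta_2\in\B$; all $\Gamma_k$ and $K_k$ start at zero}
\For{$k=1,2,\dots$}{
 \For{each step $t$ of epoch $k$}{
  Observe $X_t$; draw $C_t,A_t$ from the $\varepsilon$-greedy policy at
  $\hat\beta_k$\;
  If slot $t\bmod M$ holds a case of age $lM$, empty it with probability
  $1-\sqrt{l/(l+1)}$\;
  If that slot is empty, store $(t,X_t,A_t,C_t)$ in it and add one to $K_k$\;
  For each stored case $s$ whose response arrives now, add
  $\sqrt{L_s}\,\nabla\ell(\hat\beta_j;O_s)$ to $\Gamma_j$, where $j$ is the
  epoch of $s$, and empty its slot\;
  Remove every stored case $s$ with $t-s=\tau_{(s)}$\;
 }
 If $k\ge2$, set
 $\hat\beta_{k+1}=\Pi_\B\{\hat\beta_{k-1}-\Gamma_{k-1}/(\Lambda K_{k-1})\}$\;
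}
\end{algorithm}

\section{Parameter Inference}\label{sec:para}

We first bound the error for an arbitrary lag distribution and then derive the
limiting distribution. Throughout, $\nm\cdot$ is the Euclidean or operator
norm, and $O(a)=(X,a,Y(a))$.

\begin{assumption}\label{as:loss}
The loss is twice continuously differentiable in $\beta$. For $a=0,1$,
$\E\{\nabla\ell(\beta^*;O(a))\mid X\}=0$ and
$\E\sup_{\beta\in\B}\nm{\nabla^2\ell(\beta;O(a))}<\infty$. There are
$0<\lambda\le\Lambda$ such that
$\lambda I_p\preceq\E_\beta\nabla^2\ell(\beta';O)\preceq\Lambda I_p$ for all
$\beta,\beta'\in\B$.
\end{assumption}

\begin{assumption}\label{as:lag}
There are $\sigma>0$ and a distribution $F$ on $\{0,1,\dots,\infty\}$ such
that, with $\bar D\sim F$, for all $\beta\in\B$ and all integers $d\ge0$,
\[
P_\beta(D\ge d)\le P(\bar D\ge d),\qquad
\E_\beta\big[\nabla\ell(\beta;O)\nabla\ell(\beta;O)^TI\{D\ge d\}\big]
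\preceq\sigma^2P(\bar D\ge d)\,I_p .
\]
\end{assumption}

The first inequality says that $F$ bounds the lags. The second says that slow
cases do not have much larger gradients than other cases. Neither requires any
form of ignorability, and the algorithm uses neither $F$ nor $\sigma$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:loss} and~\ref{as:lag}, for all $t,p,M$ and $F$,
\[
\big(\E\nm{\hat\beta_{(t)}-\beta^*}^2\big)^{1/2}
\le C_1\big\{\rho(t)+\E\min(1,\bar D/t)\big\}.
\]
If $\lambda=\Lambda$, the left side is at most $C_1\rho(c_1t)$. Here $C_1$
depends only on $\lambda,\Lambda,\sigma$ and the diameter of $\B$, and $c_1>0$
is an absolute constant.
\end{theorem}

The term $\E\min(1,\bar D/t)$ does not involve the storage. It is at most
$\rho(t)$ when $M\le p$, and it never changes the order of the regret.

For inference, let $\Rec_t$ be the set of cases whose responses
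Algorithm~\ref{alg:1} has recorded by the end of step $t$. Write
$g_s=\nabla\ell(\hat\beta_{(s)};O_s)$ and
$H_s=\nabla^2\ell(\hat\beta_{(s)};O_s)$, and define
\[
\hat H_t=\frac1t\sum_{s\in\Rec_t}\sqrt{L_s}H_s,\qquad
\hat S_t=\frac1t\sum_{s\in\Rec_t}L_sg_sg_s^T,\qquad
\bar\beta_t=\hat H_t^{-1}\frac1t\sum_{s\in\Rec_t}
\sqrt{L_s}\,(H_s\hat\beta_{(s)}-g_s).
\]
We set $\bar\beta_t=\hat\beta_{(t)}$ when $\hat H_t$ is singular. This is a
Hessian-weighted average of corrected iterates, in the spirit of
\citet{schifano2016}. All three sums are updated online with $O(p^2)$ storage.

\begin{assumption}\label{as:clt}
We have $\E\sqrt{\bar D}<\infty$ and, for $a=0,1$,
\[
\E\Big[\sqrt{1+D(a)}\,\Big\{1+Y(a)^2+
\sup_{\beta\in\B}\nm{\nabla\ell(\beta;O(a))}^2\Big\}\Big]<\infty .
\]
Moreover $P\{\delta(X;\beta^*)=0\}=0$, and
$|\delta(x;\beta)-\delta(x;\beta^*)|\le b(x)\nm{\beta-\beta^*}$ for all
$\beta\in\B$, where $\E b(X)<\infty$.
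\end{assumption}

\begin{theorem}\label{thm:clt}
Suppose Assumptions~\ref{as:loss} to~\ref{as:clt} hold and fix $M\ge1$. Define
\[
H=\E_{\beta^*}\nabla^2\ell(\beta^*;O),\quad
S=\E_{\beta^*}\big\{\sqrt L\,\nabla\ell(\beta^*;O)\nabla\ell(\beta^*;O)^T\big\},
\quad
m=\E_{\beta^*}\sum_{l=1}^Ll^{-1/2}.
\]
Then
\[
\sqrt t\,(\bar\beta_t-\beta^*)\overset d\to\N(0,\,mH^{-1}SH^{-1}),\qquad
\hat H_t^{-1}\hat S_t\hat H_t^{-1}\overset p\to mH^{-1}SH^{-1}.
\]
\end{theorem}

The constant $1/m$ is the long-run fraction of cases that are admitted, and
$m\le2\E_{\beta^*}\sqrt L-1$. As $M\to\infty$, dominated convergence shows that
the covariance tends to its value without lags. So for any tolerance, a fixed
number of slots keeps the loss of efficiency within that tolerance, even when
the number of unanswered cases grows polynomially with $t$.

\begin{example}[Linear and logistic reward models]
Let $\phi(a,x)=((1-a)x^T,ax^T)^T$. Take $\mu=\phi^T\beta$ with the quadratic
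loss, or $\mu=(1+e^{-\phi^T\beta})^{-1}$ with the cross entropy loss. Suppose
$X$ and $Y$ are bounded and $\E XX^T$ is nonsingular. Then
Assumption~\ref{as:loss} holds for every $\varepsilon>0$. It also holds for
$\varepsilon=0$ if $X$ has a symmetric density and the two halves of $\beta$
differ throughout $\B$, a case of the covariate diversity of
\citet{bastani2021}. Since $\nabla\ell=(\mu-Y)\phi$, Assumption~\ref{as:lag}
holds whenever $P\{D(a)\ge d\mid X\}\le P(\bar D\ge d)$, with any dependence
between lag and reward. Assumption~\ref{as:clt} then asks only for
$\E\sqrt{\bar D}<\infty$ and the absence of ties.
\end{example}

\section{Value Inference}\label{sec:value}

We estimate $V^*$ by the weighted mean of the recorded rewards of greedy
actions. The estimator and its plugin variance are
\[
\hat V_t=\frac{\sum_{s\in\Rec_t}\sqrt{L_s}\,C_sY_s}
{\sum_{s\in\Rec_t}\sqrt{L_s}\,C_s},\qquad
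\hat\eta_t^2=\frac{t\sum_{s\in\Rec_t}L_sC_s(Y_s-\hat V_t)^2}
{\big(\sum_{s\in\Rec_t}\sqrt{L_s}\,C_s\big)^2},
\]
with $0/0=0$. Both can be computed from five running sums.

\begin{theorem}\label{thm:value}
Under the conditions of Theorem~\ref{thm:clt},
$\sqrt t\,(\hat V_t-V^*)\overset d\to\N(0,\eta^2)$ and
$\hat\eta_t^2\overset p\to\eta^2$, where
\[
\eta^2=\frac{2m}{2-\varepsilon}\,
\E_{\beta^*}\big\{\sqrt L\,(Y-V^*)^2\mid C=1\big\}.
\]
\end{theorem}

Wald intervals for $\beta^*$ and $V^*$ follow in the usual way. They do not
require an estimate of the lag distribution.

\section{Minimax Optimality}\label{sec:opt}

We now show that no other use of the storage is better by more than a constant.
Let $X=(U,Z)$, where $U\sim\N(0,1)$ and $Z$ is independent of $U$ and uniform
on $\{-1,1\}^p$. Let $\B$ be the unit ball. Consider the linear reward models
\[
\text{(I)}\quad\mu(a,X;\beta)=Z^T\beta,\qquad\qquad
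\text{(II)}\quad\mu(a,X;\beta)=(2a-1)(U+Z^T\beta).
\]
The parameter describes the baseline reward in (I) and the decision boundary in
(II). With the loss $(Y-\mu)^2/2$, both satisfy Assumption~\ref{as:loss} with
$\lambda=\Lambda=1$ for every $\varepsilon\in[0,1]$. For either model, let
$\mathcal P(F)$ be the set of laws that satisfy Assumption~\ref{as:lag} with
this $F$ and $\sigma^2=12$. In the lower bounds the learner may know $F$, and
$c>0$ is an absolute constant.

\subsection{Estimation error}

\begin{theorem}\label{thm:lower}
Let $t,p$ and $F$ be arbitrary, and let $\tilde\beta_t$ be the estimate after
step $t$ of either
\begin{enumerate}
\item[(i)] an $M$-slot learner in model (I) or (II), or
\item[(ii)] a $B$-bit learner in model (I), in which case we put $M=B/p$ in
\eqref{eq:rho}.
\end{enumerate}
Then
\[
\sup_{\mathcal P(F)}\big(\E\nm{\tilde\beta_t-\beta^*}^2\big)^{1/2}
\ge c\,\rho(t).
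\]
This remains true if the learner is told all the lags in advance.
\end{theorem}

By Theorems~\ref{thm:rate} and~\ref{thm:lower}, the minimax error of $M$-slot
learners lies between $c\rho(t)$ and $C_1\rho(c_1t)$, with absolute constants.
In model (I) a slot holds $p$ bits of features and a time stamp. So part (ii)
says that the $Mp$ bits spent on features by Algorithm~\ref{alg:1} cannot be
put to better use by any form of sketching or coding.

Two consequences follow from \eqref{eq:rho}. If $\E\sqrt{\bar D}=\infty$, then
$\sqrt t\rho(t)\to\infty$ for every fixed $M$, and the root-$t$ rate is
impossible. Otherwise
\[
\lim_{t\to\infty}t\rho(t)^2=p\Big(\E\sqrt{1+\bar D/M}\Big)^2
\asymp p\bigg\{1+\frac{(\E\sqrt{\bar D})^2}{M}\bigg\}.
\]
Thus $M\gtrsim(\E\sqrt{\bar D})^2$ is necessary and sufficient for the lag-free
order of error. Keeping all pending cases takes $\E\bar D$ slots on average,
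which can be infinite while $(\E\sqrt{\bar D})^2$ is small.

\subsection{Cumulative regret}

Define
$\mathrm{Reg}_T=\sum_{t\le T}\E\{\max_a\mu(a,X_t;\beta^*)-\mu(A_t,X_t;\beta^*)\}$.

\begin{theorem}\label{thm:regret}
Let $T,p,M$ and $F$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose Assumptions~\ref{as:loss} and~\ref{as:lag} hold with
$\varepsilon=0$, together with the margin condition
$V^*-V(\pi_\beta)\le C_0\nm{\beta-\beta^*}^2$ on $\B$. Then
Algorithm~\ref{alg:1} has
$\mathrm{Reg}_T\le10\,C_0C_1^2\sum_{t\le T}\rho(t)^2$.
\item[(ii)] Model (II) satisfies these conditions with $C_0=1$. In this model
every $M$-slot learner has
$\sup_{\mathcal P(F)}\mathrm{Reg}_T\ge c\sum_{t\le T}\rho(t)^2$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:pareto} evaluates the bounds for polynomial tails. Except at the
critical index $\nu=1/2$, one slot gives the same rates as unlimited storage.

\begin{table}[!htbp]
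\centering
\begin{tabular}{lccc}
\hline
 & $\nu>1/2$ & $\nu=1/2$ & $\nu<1/2$\\
\hline
Error, one slot & $t^{-1/2}$ & $t^{-1/2}\log t$ & $t^{-\nu}$\\
Error, unlimited slots & $t^{-1/2}$ & $t^{-1/2}$ & $t^{-\nu}$\\
Regret, one slot & $\log T$ & $\log^3T$ & $T^{1-2\nu}$\\
Regret, unlimited slots & $\log T$ & $\log T$ & $T^{1-2\nu}$\\
\hline
\end{tabular}
\caption{Minimax rates for fixed $p$ when $P(\bar D>d)=(1+d)^{-\nu}$.}
\label{tab:pareto}
\end{table}

\subsection{Efficiency of value estimation}

The constants lost by the retention rule are small. Let $X$ be uniform on
$\{-1,1\}$, and let both actions have the same lag $D\sim F$. Let
$Y(a)=(2a-1)X+\tilde Y$, where $(D,\tilde Y)$ is independent of $X$ and
$\tilde Y\mid D\sim\N(f(D),1)$ for an unknown function $f$. Then
$V^*=1+\E f(D)$. Put $\kappa=\E\sqrt L\in[1,\infty]$.

\begin{theorem}\label{thm:const}
Let $a_1=1$ and $a_M=2$ for $M\ge2$. For every $r>0$ and all $M$-slot learners
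with estimates $\tilde V_t$,
\[
\liminf_{t\to\infty}\ \sup_{\nm f_\infty\le r}\ t\,\E(\tilde V_t-V^*)^2
\ge\kappa^2/a_M .
\]
\end{theorem}

If $\kappa<\infty$, Theorem~\ref{thm:value} with $\varepsilon=0$ gives the
asymptotic variance $m\kappa<2\kappa^2$ at $f=0$. For every $F$ this is within a
factor two of the local minimax bound when $M=1$, and within a factor four for
any $M$. If $\kappa=\infty$, the optimal value cannot be estimated at the
root-$t$ rate with finitely many slots.

\section{Discussions}\label{sec:discuss}

The cost of informative lags under a storage limit is governed by the mean of
their square root, and a single retention rule is rate optimal for every lag
distribution. The following questions are not settled here.

\begin{enumerate}
\item \textit{Regret of $B$-bit learners.} Our lower bounds for regret and for
the value concern $M$-slot learners. A learner who sees all responses can write
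information into its actions and read it back from the rewards, at some cost in
regret. We do not know the resulting trade-off.
\item \textit{Finite precision.} Theorem~\ref{thm:rate} treats the $O(p)$
registers of the algorithm as real numbers, whereas
Theorem~\ref{thm:lower}(ii) counts all bits. The comparison between them is
most informative when the pending features dominate the storage.
\item \textit{Very slow responses and ties.} Theorems~\ref{thm:rate}
and~\ref{thm:regret} need no moment condition on the lag, but the Wald intervals
need Assumption~\ref{as:clt}. When $\E\sqrt{\bar D}=\infty$, an interval must
allow for the bias caused by responses that have not arrived. When ties have
positive probability, the policy need not converge.
\item \textit{Exact efficiency.} A rule that learns the lag distribution could
reduce the constant $m\kappa$. The best constant for a general $M$ is open.
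\end{enumerate}

\appendix
\section{Proof of Main Results}

We represent the replacement coins of case $s$ by an independent integer
$N_s\ge1$ with $P(N_s\ge l)=l^{-1/2}$. The case is kept at age $lM$ when
$N_s>l$. Let $\omega_s$ collect $X_s,C_s,N_s$ and the potential rewards and lags
of user $s$. The $\omega_s$ are i.i.d. Let
$\F_s=\sigma(\omega_1,\dots,\omega_s)$, which includes responses that have not
yet arrived. Both $\hat\beta_{(s)}$ and the indicator $I_s$ that case $s$ is
admitted are $\F_{s-1}$-measurable.

Put $W_s=\sqrt{L_s}\,I\{L_s\le N_s\}$, with $W_s=0$ if $D_s=\infty$. On the
event $D_s<\infty$,
\begin{equation}\label{eq:weights}
\E(W_s\mid\F_{s-1},O_s,C_s,D_s)=1,\qquad
\E(W_s^2\mid\F_{s-1},O_s,C_s,D_s)=\sqrt{L_s}.
\end{equation}
We have $s\in\Rec_t$ if and only if $I_s=1$, $L_s\le N_s$ and
$D_s\le\tau_{(s)}\wedge(t-s)$. If admitted, case $s$ causes exactly
\[
\xi_s=\min\big\{N_s-1,\ \lfloor(D_s\wedge\tau_{(s)})/M\rfloor\big\}
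\]
later cases to be refused.

\subsection{Proof of Theorem~\ref{thm:rate}}

The number of admissions in an epoch is correlated with the gradients. The next
lemma controls their sum on the event that this number is small.

\begin{lemma}\label{lem:tilt}
Let $(\zeta_i,\xi_i)$ be i.i.d.\ with $\E\zeta_i=0$, $\E\nm{\zeta_i}^2\le v$,
$0\le\xi_i\le b$ and $\E\xi_i\le a$. Let $\Sigma_j=\sum_{i\le j}\zeta_i$. If
$u=b/(ka)\ge1$, then
\[
\E\Big[\max_{j\le k}\nm{\Sigma_j}^2\,
I\Big\{\sum_{i\le k}\xi_i\ge4b\Big\}\Big]\le10e\,kv\,u^{-3}.
\]
\end{lemma}

\begin{proof}
Let $\chi_i=u^{\xi_i/b}\in[1,u]$. By convexity $\chi_i-1\le u\xi_i/b$, so
$\E(\chi_i-1)\le1/k$ and $\E(\chi_i-1)^2\le u/k$. The indicator is at most
$u^{-4}\prod_{i\le k}\chi_i$. Let $Q$ be the law under which the pairs are
i.i.d., each with density $\chi_i/\E\chi_i$ relative to its original law. Since
$(\E\chi_i)^k\le e$, the left side is at most
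$eu^{-4}\E_Q\max_{j\le k}\nm{\Sigma_j}^2$. Now $\E_Q\nm{\zeta_i}^2\le uv$ and
$\nm{\E_Q\zeta_i}^2\le\nm{\E\zeta_i(\chi_i-1)}^2\le uv/k$. Centering under $Q$
and applying Doob's inequality gives
$\E_Q\max_{j\le k}\nm{\Sigma_j}^2\le8kuv+2kuv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here $\lesssim$ hides constants that depend only on $\lambda,\Lambda,\sigma$
and the diameter of $\B$. Write
\[
r(t)=\E\min\Big\{1,\sqrt{p(1+\bar D/M)/t}\Big\},\qquad
\bar\rho(t)=r(t)+\E\min(1,\bar D/t).
\]

\emph{Step 1: the gradient of one epoch.} Fix $k$ and condition on all
$\omega_s$ from before epoch $k$. Write $n,\tau,K,\beta$ for
$n_k,\tau_k,K_k,\hat\beta_k$. The cases of the epoch are i.i.d.\ with law
$P_\beta$, and each admission is determined by earlier cases. So the admitted
cases are the first $K$ terms of an i.i.d.\ sequence with that law, which we
index by $i$. Define
\[
G_i=W_iI\{D_i\le\tau\}\nabla\ell(\beta;O_i),\qquad \zeta_i=G_i-\E G_i,\qquad
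\kappa_n=\E\sqrt{1+(\bar D\wedge\tau)/M}.
\]
A nonnegative nondecreasing function of $D\wedge\tau$ is a nonnegative
combination of the indicators $I\{D\ge d\}$. Hence \eqref{eq:weights},
Assumption~\ref{as:lag} and $\sum_{l\le L}l^{-1/2}\le2\sqrt L$ give
\[
\E\nm{\zeta_i}^2\le v:=\sigma^2p\kappa_n,\qquad \E\xi_i\le2\kappa_n,\qquad
\xi_i\le n/8 .
\]
The Cauchy--Schwarz inequality in each direction and both parts of
Assumption~\ref{as:lag} give
\begin{equation}\label{eq:bias}
\nm{\E G_i-\E_\beta\nabla\ell(\beta;O)}
=\nm{\E_\beta[\nabla\ell(\beta;O)I\{D>\tau\}]}\le\sigma P(\bar D>\tau).
\end{equation}

Cases of earlier epochs can cause refusals only in the first $n/8$ steps. At
each remaining step, the new case is either admitted or refused because of a
case of this epoch. Thus $K+\sum_{i\le K}\xi_i\ge7n/8$, and in particular
$K\ge1$. Put $k_0=n/(16\kappa_n)\le n/16$. If $K\le2^j\le k_0$, then
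$\sum_{i\le2^j}\xi_i\ge n/2$, so Lemma~\ref{lem:tilt} applies with $b=n/8$,
$a=2\kappa_n$ and $u=k_0/2^j$. For $2^j>k_0$ we use Doob's inequality alone.
Splitting according to $2^{j-1}<K\le2^j$ gives
\begin{equation}\label{eq:var}
\begin{split}
\E\nm{\Sigma_K/K}^2
&\le\sum_{j\ge0}4^{1-j}\,
\E\Big[\max_{i\le2^j}\nm{\Sigma_i}^2I\{K\le2^j\}\Big]\\
&\lesssim v\sum_{j\ge0}2^{-j}\min\{1,(2^j/k_0)^3\}
\lesssim\frac v{k_0}\lesssim\frac{p\kappa_n^2}n .
\end{split}
\end{equation}
Suppose $n\ge p$. As $\tau\le Mn/p$, we have $\sqrt{p/n}\,\kappa_n\le\sqrt2\,r(n)$.
Also $P(\bar D>\tau)\le P(\bar D>n/8)+r(n)$. Since
$\Gamma_k/K=\E G_i+\Sigma_K/K$, the bounds \eqref{eq:bias} and \eqref{eq:var}
yield
\begin{equation}\label{eq:epoch}
\big(\E\nm{\Gamma_k/K-\E_\beta\nabla\ell(\beta;O)}^2\big)^{1/2}
\lesssim r(n)+P(\bar D>n/8).
\end{equation}

\emph{Step 2: the recursion.} By Assumption~\ref{as:loss},
$\E_\beta\nabla\ell(\beta^*;O)=0$. Integrating the Hessian from $\beta^*$ to
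$\beta$ gives $\E_\beta\nabla\ell(\beta;O)=\bar H(\beta-\beta^*)$, where
$\lambda I_p\preceq\bar H\preceq\Lambda I_p$. Let $q=1-\lambda/\Lambda$ and
$e_k=(\E\nm{\hat\beta_k-\beta^*}^2)^{1/2}$. The projection is nonexpansive and
$\nm{I_p-\bar H/\Lambda}\le q$, so \eqref{eq:epoch} implies
\begin{equation}\label{eq:rec}
e_{k+2}-qe_k\lesssim r(n_k)+P(\bar D>n_k/8)\lesssim\bar\rho(\gamma^k).
\end{equation}
This also holds when $n_k<p$, because then $r(n_k)=1$ and $\B$ is bounded.

We have $\bar\rho(t/x)\le x\bar\rho(t)$ for $x\ge1$, and $\bar\rho(1)\ge1$. Hence
$y_k=e_k/\bar\rho(\gamma^k)$ satisfies $y_1,y_2\lesssim1$ and
$y_{k+2}-q\gamma^2y_k\lesssim1$. With $x=\lambda/\Lambda$,
$q\gamma^2=(1-x)(1+x/2)^2<1$. So $y_k\lesssim1$ for all $k$. A step $t$ of epoch
$k$ satisfies $t\lesssim\gamma^k$, and therefore $e_k\lesssim\bar\rho(t)$. This
is the first claim, since $r\le\rho$.

If $\lambda=\Lambda$, then $q=0$ and $\gamma=3/2$. For $k\ge3$, \eqref{eq:rec}
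gives $e_k\lesssim\rho(n_{k-2}/8)\le\rho(c_1t)$ for a small absolute constant
$c_1$. For $k\le2$ we have $t\le5$, so $\rho(c_1t)=1$ if $c_1\le1/5$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:clt} and~\ref{thm:value}}

Let $\Delta_s=\nm{\hat\beta_{(s)}-\beta^*}$. Since $\E\sqrt{\bar D}<\infty$,
Theorem~\ref{thm:rate} gives $\E\Delta_s^2=O(1/s)$. By the Cauchy--Schwarz
inequality, every bounded function $\varphi\ge0$ with $\varphi(x)\to0$ as
$x\to0$ satisfies
\begin{equation}\label{eq:small}
\sum_{s\le t}\E\{\Delta_s\varphi(\Delta_s)\}=o(\sqrt t).
\end{equation}

The variables $O,D,L,W$ of a case are functions of $\omega$ and of the
parameter $\beta$ used to choose the action. By Assumption~\ref{as:clt}, for
almost every $\omega$ they are constant for $\beta$ near $\beta^*$. Call a
function $h(\beta,\omega)$ \emph{regular} if it is almost surely continuous at
$\beta^*$ and $\E\sup_\beta\nm{h(\beta,\omega)}<\infty$. Write
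$h_s=h(\hat\beta_{(s)},\omega_s)$ and $h_s^*=h(\beta^*,\omega_s)$.

\begin{lemma}\label{lem:lln}
If $h$ is regular, then $t^{-1}\sum_{s\le t}I_sh_s\overset p\to\E h_1^*/m$. The
same holds with the extra factor $I\{D_s\le\tau_{(s)}\wedge(t-s)\}$ in each
term.
\end{lemma}

\begin{proof}
The iterate $\hat\beta_{(s)}$ is consistent and independent of $\omega_s$, so
$\E\nm{h_s-h_s^*}\to0$ by dominated convergence. The terms
$I_s(h_s^*-\E h_1^*)$ are martingale differences. Their average tends to zero in
$L^1$, as is seen by splitting $h^*_s$ into a bounded part and a part with small
$L^1$ norm. With $\bar I_t=t^{-1}\sum_{s\le t}I_s$, we obtain
\begin{equation}\label{eq:lln}
t^{-1}\sum_{s\le t}I_sh_s=\bar I_t\,\E h_1^*+o_p(1).
\end{equation}
The potential lags are finite and $\tau_{(s)}\to\infty$. By dominated
convergence, the terms with $D_s>\tau_{(s)}\wedge(t-s)$ therefore contribute
$o(1)$ in $L^1$ to this average.

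It remains to show that $\bar I_t\overset p\to1/m$. Each case is either admitted
or refused because of exactly one admitted case. Among the cases admitted by
step $t$, only the last one in each slot can cause refusals after step $t$.
Hence
\[
t\le\sum_{s\le t}I_s(1+\xi_s)\le t+M\max_{s\le t}\xi_s .
\]
The function $N\wedge L$ is regular, with mean $m$ at $\beta^*$. We have
$1+\xi_s\le N_s\wedge L_s$, with equality when $D_s\le\tau_{(s)}$. Its envelopes
are i.i.d.\ and integrable, so the maximum is $o_p(t)$. Now \eqref{eq:lln} gives
$m\bar I_t\overset p\to1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:clt} and~\ref{thm:value}]
By \eqref{eq:weights} and the assumptions, the functions $W\nabla^2\ell$,
$W^2\nabla\ell\nabla\ell^T$, $WC$ and $W^2CY^j$ for $j=0,1,2$ are regular. So
Lemma~\ref{lem:lln} gives
\begin{equation}\label{eq:limits}
\hat H_t\overset p\to\frac Hm,\qquad \hat S_t\overset p\to\frac Sm,\qquad
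\frac1t\sum_{s\in\Rec_t}W_sC_s\overset p\to\frac{1-\varepsilon/2}m .
\end{equation}

Let $\psi=(\nabla\ell(\beta^*;O)^T,\,C(Y-V^*))^T$ and $h=W\psi$. The first $p$
coordinates of $\E(h_s\mid\F_{s-1})$ vanish, and the last one equals
$(1-\varepsilon/2)\{V(\pi_{\hat\beta_{(s)}})-V^*\}$. The rules $\pi_\beta$ and
$\pi_{\beta^*}$ can differ only where
$|\delta(x;\beta^*)|\le b(x)\nm{\beta-\beta^*}$. Hence
\[
0\le V^*-V(\pi_\beta)\le\nm{\beta-\beta^*}\,
\E\big[b(X)I\{|\delta(X;\beta^*)|\le b(X)\nm{\beta-\beta^*}\}\big],
\]
and \eqref{eq:small} gives $\sum_{s\le t}\E\nm{\E(h_s\mid\F_{s-1})}=o(\sqrt t)$.
The function $h$ has a square integrable envelope, so
$\E\nm{h_s-h_s^*}^2\to0$. Also $\E h_s^*=0$. The martingale
$\sum_{s\le t}I_s\{h_s-\E(h_s\mid\F_{s-1})-h_s^*\}$ thus has second moment
$o(t)$.

Next consider the cases that expired or are still pending. Let $\psi(a)$ be the
value of $\psi$ under action $a$, and put
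$\chi(d)=\sum_a\E[\nm{\psi(a)}I\{D(a)>d\}]$. Since
$\E\{\nm{\psi(a)}\sqrt{D(a)}\}<\infty$, we have $\chi(d)=o(d^{-1/2})$. As
$\tau_{(s)}$ grows linearly in $s$, \eqref{eq:weights} gives
\[
\E\Big\lVert\sum_{s\le t}I_sh_s-\sum_{s\in\Rec_t}h_s\Big\rVert
\le\sum_{s\le t}\{\chi(\tau_{(s)})+\chi(t-s)\}=o(\sqrt t).
\]
Altogether, $\sum_{s\in\Rec_t}h_s=\sum_{s\le t}I_sh_s^*+o_p(\sqrt t)$.

The martingale central limit theorem \citep[Corollary~3.1]{hall1980} requires a
conditional covariance that converges in probability and the conditional
Lindeberg condition. For $t^{-1/2}\sum_{s\le t}I_sh_s^*$, the conditional
covariance is $\bar I_t\,\E(h_1^*h_1^{*T})$. The Lindeberg condition holds since
the $h_s^*$ are i.i.d.\ and square integrable. Therefore
\begin{equation}\label{eq:clt}
t^{-1/2}\sum_{s\in\Rec_t}W_s\psi_s\overset d\to
\N\big(0,\ \E_{\beta^*}(\sqrt L\,\psi\psi^T)/m\big).
\end{equation}

The difference $\hat V_t-V^*$ is the last coordinate of
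$\sum_{s\in\Rec_t}W_s\psi_s$ divided by $\sum_{s\in\Rec_t}W_sC_s$. Its limit law
follows from \eqref{eq:limits} and \eqref{eq:clt}. Expanding the square in
$\hat\eta_t^2$ and applying Lemma~\ref{lem:lln} proves its consistency.

For the parameter, when $\hat H_t$ is nonsingular,
\[
\hat H_t(\bar\beta_t-\beta^*)
=-\frac1t\sum_{s\in\Rec_t}W_s\nabla\ell(\beta^*;O_s)
+\frac1t\sum_{s\in\Rec_t}W_sR_s,
\]
where $R_s=H_s(\hat\beta_{(s)}-\beta^*)-g_s+\nabla\ell(\beta^*;O_s)$. Let
$\varphi(x)=\sum_a\E\sup\nm{\nabla^2\ell(\beta;O(a))-\nabla^2\ell(\beta';O(a))}$,
with the supremum over $\beta,\beta'\in\B$ within distance $x$ of $\beta^*$. By
Assumption~\ref{as:loss}, $\varphi$ is bounded and tends to zero at zero.
Taylor's formula and \eqref{eq:weights} give
$\E(W_s\nm{R_s}\mid\F_{s-1})\le\Delta_s\varphi(\Delta_s)$. By \eqref{eq:small}
the second average is $o_p(t^{-1/2})$. Theorem~\ref{thm:clt} now follows from
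\eqref{eq:limits} and \eqref{eq:clt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use a family of laws in which the signal is spread over all lags. Take
finitely many functions $f_k\ge0$ of the lag with $\sum_kf_k\le1$. Take vectors
$\theta_k\in[-\alpha,\alpha]^p$ with $\alpha=1/(2\sqrt p)$, and put
$\theta(d)=\sum_kf_k(d)\theta_k$. Then $\nm{\theta(d)}\le1/2$.

Both actions have the same lag $D\sim F$. Given $D=d$, let $(G,\tilde Y)$ be
jointly normal with
\[
G\sim\N(0,I_p),\qquad\tilde Y\sim\N(0,1),\qquad
\mathrm{Cov}(G,\tilde Y)=\theta(d).
\]
Let $Z$ be the vector of signs of $G$, and let $U$ be independent of all these
variables. Put $Y(a)=\tilde Y$ in model (I) and $Y(a)=(2a-1)(U+\tilde Y)$ in
model (II). Since $G$ is independent of $D$ and $\E(G\mid Z)=\sqrt{2/\pi}\,Z$,
the model holds with
\[
\beta^*=\sqrt{2/\pi}\;\E\,\theta(\bar D),\qquad\nm{\beta^*}\le1/2 .
\]
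In both models $\nabla\ell(\beta;O)=(Z^T\beta-\tilde Y)Z$. For $\nm x\le1$ we
have $\E(Z^Tx)^4\le3$, and also $\E(\tilde Y^4\mid D)=3$. By the Cauchy--Schwarz
and Minkowski inequalities, $\E\{(x^T\nabla\ell)^2\mid D\}\le12$. So these laws
belong to $\mathcal P(F)$.

Give the coordinates $\theta_{kj}$ independent priors with density
$\alpha^{-1}\cos^2\{\pi x/(2\alpha)\}$ on $[-\alpha,\alpha]$. This density
vanishes at the endpoints and has Fisher information $\pi^2/\alpha^2=4\pi^2p$.

\begin{lemma}\label{lem:trees}
Let $w_k\ge0$ be such that $w(d):=\sum_kw_kf_k(d)\le\rho(t;d)$ for all $d$. For
any learner in Theorem~\ref{thm:lower}, the root mean squared error $R$ of
$\tilde\beta_t$ under the prior satisfies
\[
R\ge\frac{\sqrt{2/\pi}\;\E w(\bar D)}{\sqrt{12}+2\pi(\sum_kw_k^2)^{1/2}} .
\]
\end{lemma}

Theorem~\ref{thm:lower} follows by taking a single function
$f_1=\rho(t;\cdot)$ and $w_1=1$.

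\begin{proof}
After projection we may assume $\tilde\beta_t\in\B$. Then
$\Phi(\theta)=\E_\theta\tilde\beta_t$ is smooth in $\theta=(\theta_k)$. Define
$\partial_j=\sum_kw_k\,\partial/\partial\theta_{kj}$. This is the derivative in
$h_j$ at $h=0$ when $\theta(d)$ is replaced by $\theta(d)+w(d)h$. We claim that
for every $\theta$,
\begin{equation}\label{eq:div}
\sum_{j\le p}\partial_j\Phi_j(\theta)
\le\sqrt{12}\,p\,\big(\E_\theta\nm{\tilde\beta_t-\beta^*}^2\big)^{1/2}.
\end{equation}
Integration by parts against the prior and the Cauchy--Schwarz inequality show
that the prior mean of $\sum_j\partial_j(\beta_j^*-\Phi_j)$ is at most
$R\,(4\pi^2p^2\sum_kw_k^2)^{1/2}$. Since
$\sum_j\partial_j\beta_j^*=p\sqrt{2/\pi}\,\E w(\bar D)$, the lemma follows from
\eqref{eq:div}.

To prove \eqref{eq:div}, condition on all lags, all $U_s$ and the learner's
random seed. Their law does not involve $\theta$, and by Jensen's inequality it
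suffices to prove the conditional bound. A response that arrives by step $t$ has
$D_s<t$, so
\begin{equation}\label{eq:w}
w(D_s)^2\le\frac pt\Big(1+\frac{D_s}M\Big).
\end{equation}

\emph{Case (i): $M$ slots.} Let $u_s$ be the gradient in $\theta(D_s)$ of the
log density of $\tilde Y_s$ given $G_s$. With
$\epsilon=\tilde Y_s-\theta(D_s)^TG_s$ and $v=1-\nm{\theta(D_s)}^2\ge3/4$,
\[
u_s=\frac{\epsilon G_s}v+\Big(\frac1v-\frac{\epsilon^2}{v^2}\Big)\theta(D_s),
\qquad
\E(\nm{u_s}^2\mid Z_s)=\frac pv+\frac{2\nm{\theta(D_s)}^2}{v^2}\le3p .
\]
The left side of \eqref{eq:div} equals
$\E\{(\tilde\beta_t-\beta^*)^T\sum_{s\le t}w(D_s)u_s\}$. Let $J_s$ indicate that
the learner sees $Y_s$ by step $t$. Neither $J_s$ nor $(1-J_s)\tilde\beta_t$
depends on $\tilde Y_s$, and $u_s$ has mean zero given all the other underlying
variables. So we may replace $u_s$ by $J_su_s$.

Taken in the order of arrival, the $J_su_s$ are martingale differences. Also
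$J_s$ is independent of $(G_s,\tilde Y_s)$ given $Z_s$. A case that is seen
occupies a slot for $D_s+1$ steps, so
\begin{equation}\label{eq:budget}
\sum_sJ_s\le t,\qquad\sum_sJ_s(D_s+1)\le Mt .
\end{equation}
By \eqref{eq:w},
$\E\nm{\sum_sJ_sw(D_s)u_s}^2\le3p\,\E\sum_sJ_sw(D_s)^2\le6p^2$. The
Cauchy--Schwarz inequality gives \eqref{eq:div}.

\emph{Case (ii): $B$ bits.} We first move the dependence between feature and
response at $\theta$ into variables on which we can condition. Let
$G_s',G_s''\sim\N(0,I_p)$ be independent. For small $h$, the law with covariance
$\theta(d)+w(d)h$ is generated by
\[
G_s=\frac{G_s'+G_s''}{\sqrt2},\qquad
\tilde Y_s=\sqrt2\,\theta(D_s)^TG_s'+\sqrt2\,w(D_s)h^TG_s''+\epsilon_s .
\]
Here $\epsilon_s$ is an independent centered normal variable with variance
$v_s-2w(D_s)^2\nm h^2$, where $v_s=1-2\nm{\theta(D_s)}^2\ge1/2$. Condition also
on all $G_s'$, and evaluate everything at $h=0$. The features are then functions
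of the $G_s''$, and the responses are functions of the $\epsilon_s$. These
variables are all independent, and in model (I) the actions do not affect them.

The score for $h$ of the data up to step $u$ is
\[
\Sigma_u=\sum_{s:\,s+D_s\le u}\sqrt2\,w(D_s)v_s^{-1}\epsilon_sG_s'' .
\]
Let $Q_u$ be the learner's state after step $u$. The left side of
\eqref{eq:div} equals $\E\{(\tilde\beta_t-\beta^*)^T\E(\Sigma_t\mid Q_t)\}$. It
suffices to show that $\E\nm{\E(\Sigma_t\mid Q_t)}^2\le12p^2$.

Let $\mathcal G_u$ be generated by $Q_{u-1}$, $G_u''$ and the $\epsilon_s$ with
$s+D_s=u$. The state $Q_u$ is $\mathcal G_u$-measurable. The variable $G_u''$
and these $\epsilon_s$ are independent of
$(Q_{u-1},\Sigma_{u-1},G_1'',\dots,G_{u-1}'')$. Hence
\[
\E(\Sigma_u\mid\mathcal G_u)=\E(\Sigma_{u-1}\mid Q_{u-1})
+\sum_{s:\,s+D_s=u}\sqrt2\,w(D_s)v_s^{-1}\epsilon_s\hat G_s ,
\]
where $\hat G_s=G_s''$ if $D_s=0$ and $\hat G_s=\E(G_s''\mid Q_{s+D_s-1})$
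otherwise. The terms on the right are mutually orthogonal. Put
$e_s=\E\nm{\hat G_s}^2\le p$. Jensen's inequality and induction on $u$ give
\begin{equation}\label{eq:info}
\E\nm{\E(\Sigma_t\mid Q_t)}^2\le4\sum_{s:\,s+D_s\le t}w(D_s)^2e_s .
\end{equation}

We now show that $e_s$ must be paid for in every step during which case $s$ is
pending. For $s\le u<s+D_s$, the state $Q_{s+D_s-1}$ is a function of $Q_u$ and
of variables independent of $(Q_u,G_s'')$. So
$e_s\le\E\nm{\E(G_s''\mid Q_u)}^2$.

Let $\mathbf G=(G_1'',\dots,G_u'')$ and $x=\E(\mathbf G\mid Q_u=q)$. By Jensen's
inequality,
\[
e^{\nm x^2}\le\E(e^{x^T\mathbf G}\mid Q_u=q)\le e^{\nm x^2/2}/P(Q_u=q).
\]
Thus $\E\nm{\E(\mathbf G\mid Q_u)}^2$ is at most twice the entropy of $Q_u$,
and so at most $2B$. Summing over $u\le t$ gives
\[
\sum_{s:\,s+D_s\le t}D_se_s\le2Bt .
\]
By \eqref{eq:w} with $M=B/p$, the right side of \eqref{eq:info} is at most
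$4(p/t)\{pt+(p/B)\,2Bt\}=12p^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
(i) We have $\E\min(1,\bar D/t)=t^{-1}\sum_{s\le t}P(\bar D\ge s)
\le t^{-1}\sum_{s\le t}\rho(s)$. By Hardy's inequality, the sum of the squares
of these averages over $t\le T$ is at most $4\sum_{t\le T}\rho(t)^2$. The regret
at step $t$ is at most $C_0\E\nm{\hat\beta_{(t)}-\beta^*}^2$, so the claim
follows from Theorem~\ref{thm:rate}.

(ii) Let $\phi$ be the standard normal density. The rule $\pi_\beta$ errs only
when $-U$ lies between $Z^T\beta$ and $Z^T\beta^*$, and it then loses
$2|U+Z^T\beta^*|$. Integrating over $U$ and $Z$ gives
$V^*-V(\pi_\beta)\le\phi(0)\nm{\beta-\beta^*}^2$. So we may take $C_0=1$.

\emph{From regret to estimation.} Use the prior of Lemma~\ref{lem:trees}, and
let $\tilde\beta$ be the posterior mean of $\beta^*$ given what the learner has
seen before step $t$. Put $\Psi(x)=\E|U+x|$, so that $\Psi''=2\phi$. The
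posterior mean reward of either action is at most $|U_t+Z_t^T\tilde\beta|$.
Hence the Bayes regret at step $t$ is at least
$\E\{\Psi(Z_t^T\beta^*)-\Psi(Z_t^T\tilde\beta)\}$.

Expand $\Psi$ around $Z_t^T\tilde\beta$. The linear term has mean zero. The
remainder is nonnegative, and it is at least
$\phi(3)\{Z_t^T(\beta^*-\tilde\beta)\}^2$ when both arguments lie in $[-3,3]$.
Given $(\beta^*,\tilde\beta)$, this event fails with probability at most $1/18$
by Chebyshev's inequality. Since $\E(Z^Tx)^4\le3\nm x^4$ and $\sqrt{3/18}<1/2$,
the Cauchy--Schwarz inequality shows that the Bayes regret at step $t$ is at
least
\begin{equation}\label{eq:reduce}
\tfrac12\phi(3)\,\E\nm{\tilde\beta-\beta^*}^2 .
\end{equation}

\emph{One prior for all steps.} Put $a(d)=p(1+d/M)$ and $h(d)=\max\{a(d),d\}$.
Then $\rho(t;d)=1$ for $t\le h(d)$, and $\rho(t;d)=\sqrt{a(d)/t}$ for $t>h(d)$.
Choose $J$ with $2^J\le T<2^{J+1}$. Partition the lags into
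\[
\mathcal D_k=\{d:2^{k-1}<h(d)\le2^k\}\quad(0\le k\le J),\qquad
\mathcal D_{J+1}=\{d:h(d)>2^J\}.
\]
Let $f_k$ be the indicator of $\mathcal D_k$, and let $q_k=F(\mathcal D_k)$. For
$k\le J$, let $\underline a_k\le2^k$ be the minimum of $a$ on $\mathcal D_k$,
with $\underline a_k=0$ if the set is empty. We have $a\le2\underline a_k$ on
$\mathcal D_k$. Indeed, if $d<d'$ both lie in it, then $h(d')<2h(d)$, which
gives either $a(d')<2a(d)$ or $d'<2d$.

Fix $j\le J$ and a step $t\in(2^{j-1},2^j]$. Take
$w_k=\sqrt{\underline a_k/2^j}$ for $k\le j$, $w_{j+1}=1$, and $w_k=0$
otherwise. Then $w(d)\le\rho(t;d)$ and $\sum_kw_k^2\le3$. Write
$y_j=\sum_{k\le j}q_k\sqrt{\underline a_k/2^j}$. By Lemma~\ref{lem:trees} and
\eqref{eq:reduce}, the Bayes regret up to step $T$ is at least an absolute
constant times
\begin{equation}\label{eq:sum}
\sum_{j=0}^J2^j(y_j^2+q_{j+1}^2).
\end{equation}

For the same $t$ we have $\rho(t)\le2y_j+\sum_{k\ge j}q_k$. Young's convolution
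inequality gives
\[
\sum_{j=0}^J2^j\Big(\sum_{k\ge j}q_k\Big)^2
=\sum_{j=0}^J\Big(\sum_{k\ge j}2^{-(k-j)/2}\,2^{k/2}q_k\Big)^2
\le12\sum_{k=0}^{J+1}2^kq_k^2 .
\]
Also $q_0=y_0$, because $a=1$ on $\mathcal D_0$. Hence
$\sum_{t\le2^J}\rho(t)^2$ is at most an absolute constant times \eqref{eq:sum}.
Finally, $\rho$ is nonincreasing, so
$\sum_{t\le T}\rho(t)^2\le2\sum_{t\le2^J}\rho(t)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

\begin{proof}
Fix $l\ge1$ and put $w(D)=\sqrt{L\wedge l}$. Take $f=\theta w$, and give
$\theta$ the squared cosine prior on $[-r/\sqrt l,\,r/\sqrt l]$. Then
$\nm f_\infty\le r$ and $V^*=1+\theta\,\E w(D)$. We may assume that $\tilde V_t$
is bounded. As in case (i) of Lemma~\ref{lem:trees},
\[
\frac{d}{d\theta}\E_\theta\tilde V_t
=\E_\theta\Big[(\tilde V_t-V^*)\sum_{s\le t}J_sw(D_s)
\{\tilde Y_s-\theta w(D_s)\}\Big],
\]
and the sum has second moment $\E\sum_sJ_sw(D_s)^2\le\E\sum_sJ_sL_s$. By
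\eqref{eq:budget} this is at most $a_Mt$, where for $M=1$ we use $L_s=D_s+1$.
Let $R$ be the root mean squared error under the prior. Integration by parts
gives
\[
\E w(D)\le R\,\big(\sqrt{a_Mt}+\pi\sqrt l/r\big).
\]
Let $t\to\infty$ and then $l\to\infty$.
\end{proof}

\end{document}
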